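\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Ups}{\widehat{\Upsilon}_T}
\newcommand{\Reg}{\widehat{\mathcal R}(T)}
\newcommand{\tx}{\tilde{\bm x}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Regret Analysis for Cooperative Kernelized Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the cooperative kernelized bandit, agents on a network learn related reward functions from observations that reach them with delays. Dubey and Pentland (2020) introduced \textsc{Coop-KernelUCB} for this problem and bounded its per-agent regret in terms of a clique cover of the network. We give a short, self-contained proof of their theorem. Delays and simultaneous play are handled together, by applying $1+\tr\bm M\le\det(\bm I+\bm M)$ to a block of rounds and averaging the result with the trivial regret bound. The proof needs no auxiliary sequential agent, no comparison of delayed and undelayed variances, and no division into good and bad rounds. It gives explicit constants and an additive delay term, and it identifies a horizon beyond which the original rate holds with a constant independent of the network.
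\end{abstract}

\section{Introduction}
The cooperative contextual bandit is played by a set $\mathcal V$ of $V$ agents, placed on the vertices of a graph $\mathcal G$. In round $t$, agent $v$ picks an action $\bm x_{v,t}$ from a decision set $\mathcal D_{v,t}$ and observes $y_{v,t}=f_v(\bm x_{v,t})+\varepsilon_{v,t}$. This observation then travels one edge per round, for at most $\gamma$ edges. Performance is measured by the \textit{per-agent regret}
\begin{equation*}
\Reg=\frac1V\sum_{v\in\mathcal V}\sum_{t=1}^T r_{v,t},\qquad r_{v,t}=\sup_{\bm x\in\mathcal D_{v,t}}f_v(\bm x)-f_v(\bm x_{v,t}).
\end{equation*}
For rewards of norm at most $B$ in a reproducing kernel Hilbert space (RKHS) and $R$-sub-Gaussian noise, Theorem~1 of \citet{dubey} states that \textsc{Coop-KernelUCB} has $\Reg=\mathcal O(Q_T)$ with probability at least $1-\delta$, where
\begin{equation}\label{eq:rate}
Q_T=\sqrt{\bar\chi\cdot\frac TV}\left(R\,\Ups+\sqrt{\Ups}\Big(B+R\sqrt{2\log\tfrac{V\lambda}{\delta}}\Big)\right).
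\end{equation}
Here $\bar\chi$ is the clique cover number of the $\gamma^{th}$ power of $\mathcal G$, $\Ups$ is the largest information gain of a clique, and $\lambda$ is the regularizer.

The difficulty is that many agents may explore the same direction before any of them hears from the others. The usual response is to introduce a hypothetical learner who makes the same pulls one at a time without delay. One then bounds the variances of that learner and transfers the bound back to the actual agents.

\textbf{Contributions}. We prove the theorem without this detour. The regret of a clique over $\gamma$ consecutive rounds is bounded directly by an increment of its log-determinant, and these increments telescope (Lemma~\ref{lem:clique}). We also prove the confidence bound, using a single one-dimensional Gaussian convolution (Lemma~\ref{lem:noise}). The whole argument is Appendix~\ref{app:main}. Beyond elementary linear algebra and probability, it uses only Ville's inequality.

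The notation $\mathcal O(Q_T)$ requires some care, since the last step of the original derivation absorbs a term $\gamma BV$ into $\mathcal O(\Ups)$. We prove an explicit bound for every $T$. It yields $\Reg=\mathcal O(Q_T)$ at all horizons, with a constant that depends only on $\lambda$ once $T$ passes an explicit threshold (Corollary~\ref{cor:main}). An example shows that such a threshold is necessary.

\section{Preliminaries}
\textbf{Notation}. We write $[T]=\{1,\dots,T\}$, and use $\bm a^\top\bm b$ and $\bm a\bm b^\top$ for inner and outer products in a real Hilbert space. For an integer $\gamma\ge1$, the graph $\mathcal G_\gamma$ joins agents whose distance $d$ in $\mathcal G$ is at most $\gamma$. A \textit{pull} is a pair $i=(v,t)$. Throughout, $B,R,\lambda>0$ and $\delta\in(0,1)$.

\textbf{Problem Setup}. We use the model of \citet{dubey}. Agent $v$ has a network context $\bm z_v$, and $f_v(\bm x)=F(\tx)$ for $\tx=(\bm z_v,\bm x)$. The function $F$ has norm at most $B$ in the RKHS of a known kernel $K$ with $K(\tx,\tx)\le1$. Hence $|F|\le B$ and $r_i\le2B$. Decision sets may be finite or a continuum. We will not need $K$ to be a product kernel.

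\begin{definition}[Admissible List]
A deterministic list of pulls $i_1,i_2,\dots$ is \textbf{admissible} if, for some filtration $(\mathcal F_n)$ and every $n$, the input $\tx_{i_n}$ is $\mathcal F_{n-1}$-measurable, the noise $\varepsilon_{i_n}$ is $\mathcal F_n$-measurable, and $\mathbb E[e^{a\varepsilon_{i_n}}\mid\mathcal F_{n-1}]\le e^{a^2R^2/2}$ for all $a\in\mathbb R$.
\end{definition}

Dubey and Pentland assume conditionally sub-Gaussian noise without naming a filtration. Their confidence bound applies a single-agent inequality to the data of each agent, so it uses the assumption in the following form, which we adopt:
\begin{equation}\label{eq:N}
\text{the pulls stored by each agent, listed in order of arrival, are admissible.}\tag{N}
\end{equation}
Section~\ref{sec:ext} covers the other natural reading, in which all pulls are listed in order of play.

\textbf{Single-Agent Estimates}. Put $\bm\phi(\tx)=K(\cdot,\tx)/\sqrt\lambda$ and $\bm\theta=\sqrt\lambda F$, so that $F(\tx)=\bm\phi(\tx)^\top\bm\theta$. Write $\bm\phi_i=\bm\phi(\tx_i)$. For a finite set $S$ of pulls, define
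\begin{equation*}
\bm A_S=\bm I+\sum_{i\in S}\bm\phi_i\bm\phi_i^\top,\qquad
L_S=\log\det\bm A_S,\qquad
\norm{\bm u}_S^2=\bm u^\top\bm A_S^{-1}\bm u,\qquad
\bm\xi_S=\sum_{i\in S}\varepsilon_i\bm\phi_i .
\end{equation*}
Determinants and traces are taken on a finite-dimensional subspace containing the $\bm\phi_i$ involved. As $S$ grows, $L_S$ increases and $\norm{\bm u}_S$ decreases. If $\bm K_S$ is the kernel matrix of $S$, then $L_S=\log\det(\bm I+\bm K_S/\lambda)$.

With $\bm\kappa=(K(\tx,\tx_i))_{i\in S}$ and $\bm y=(y_i)_{i\in S}$, kernel ridge regression gives the estimate $\widehat F_S(\tx)=\bm\kappa^\top(\bm K_S+\lambda\bm I)^{-1}\bm y$ and the variance $\sigma_S^2(\tx)=K(\tx,\tx)-\bm\kappa^\top(\bm K_S+\lambda\bm I)^{-1}\bm\kappa$. Let $\bm\Phi$ have rows $\bm\phi_i^\top$. The identities $\bm\Phi^\top(\bm I+\bm\Phi\bm\Phi^\top)^{-1}=\bm A_S^{-1}\bm\Phi^\top$ and $\bm\Phi^\top\bm y=(\bm A_S-\bm I)\bm\theta+\bm\xi_S$ give the familiar formulas
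\begin{equation}\label{eq:primal}
\sigma_S(\tx)=\sqrt\lambda\,\norm{\bm\phi(\tx)}_S,\qquad
\widehat F_S(\tx)-F(\tx)=\bm\phi(\tx)^\top\bm A_S^{-1}(\bm\xi_S-\bm\theta).
\end{equation}

\section{Cooperative Kernelized Bandits}
\subsection{Communication within Cliques}
Fix a partition $\mathbf C$ of $\mathcal V$ into the minimum number $\bar\chi=\bar\chi(\mathcal G_\gamma)$ of cliques of $\mathcal G_\gamma$. An agent $v$ in clique $\mathcal C$ stores only the observations made in $\mathcal C$. Let $S_{v,t}$ be the set of pulls it has stored when it acts in round $t$. The pull $(u,s)$ reaches $v$ by the end of round $s+d(u,v)\le s+\gamma$. The sets $S_{v,t}$ are therefore deterministic, increase with $t$, and satisfy
\begin{equation}\label{eq:delay}
\{(u,s):u\in\mathcal C,\ s<t-\gamma\}\ \subseteq\ S_{v,t}\ \subseteq\ \{(u,s):u\in\mathcal C,\ s<t\}.
\end{equation}
The regret analysis uses nothing else about the network. The information gain in \eqref{eq:rate} is $\Ups=\max_{\mathcal C\in\mathbf C}L_{\mathcal C\times[T]}$.

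\subsection{Regret of Cooperative Kernel-UCB}
\textbf{Confidence Bounds}. At the pull $i=(v,t)$, \textsc{Coop-KernelUCB} plays a maximizer over $\bm x\in\mathcal D_{v,t}$ (assumed to exist) of
\begin{equation}\label{eq:ucb}
\widehat F_{S_i}(\bm z_v,\bm x)+\frac{\eta_i}{\sqrt\lambda}\,\sigma_{S_i}(\bm z_v,\bm x),
\qquad\text{where}\quad \eta_i=\sqrt\lambda B+R\sqrt{L_{S_i}+2\log(V/\delta)}.
\end{equation}
At $\lambda=1$ this is exactly the radius in Lemma~1 of \citet{dubey}. For other $\lambda$ we use the standard scaling, which normalizes the determinant as in $\Ups$. The radius comes from the following known inequality \citep{abbasi2011,abbasi2012,chowdhury}, which we reprove in the Appendix.

\begin{lemma}[Self-Normalized Bound]\label{lem:noise}
Fix an admissible list and $\alpha\in(0,1)$. With probability at least $1-\alpha$, every finite initial segment $S$ of the list satisfies $\norm{\bm\xi_S}_S\le R\sqrt{L_S+2\log(1/\alpha)}$.
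\end{lemma}

\textbf{Controlling Delay via Blocks}. Cut time into blocks of $\gamma$ rounds. By \eqref{eq:delay}, an agent acting in block $k$ knows everything its clique did up to block $k-2$. The variances in block $k$ thus sum to at most a trace, which in turn is bounded by a ratio of determinants. This leads to the main result.

\begin{theorem}[Explicit Per-Agent Regret]\label{thm:main}
Under \eqref{eq:N}, with probability at least $1-\delta$, \textsc{Coop-KernelUCB} satisfies, for all $T\ge1$,
\begin{equation}\label{eq:main}
\Reg\le\sqrt{8\bar\chi\cdot\frac TV\cdot\Ups}\left(\sqrt\lambda B+R\sqrt{\Ups+2\log\tfrac V\delta}\right)+2B\min\{\gamma\Ups,\,T\}.
\end{equation}
\end{theorem}

For a given clique cover, the delay appears only in the second term, which does not involve the confidence radius. The original statement, whose proof takes $\lambda\ge1$, follows at once.

\begin{corollary}[Theorem 1 of \citealp{dubey}]\label{cor:main}
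Let $\lambda\ge1$. With probability at least $1-\delta$, $\Reg=\mathcal O(Q_T)$. More precisely,
\begin{align*}
\Reg&\le\big(\sqrt{8\lambda}+2\big)\,Q_T&&\text{for all }T\ge T_0:=(\gamma B/R)^2\,V/\bar\chi,\\
\Reg&\le\big(\sqrt{8\lambda}+2\sqrt{\gamma V/\bar\chi}\big)\,Q_T&&\text{for all }T\ge1.
\end{align*}
\end{corollary}

\textbf{\textit{Example}}. No constant independent of $V$ can work at all horizons. Take a complete graph, $\gamma=\lambda=B=R=1$, $\delta=1/4$, the linear kernel on $\mathcal D_{v,t}=[-1,1]$, and $F(x)=x$, with ties broken uniformly at random. By symmetry, the first-round actions have nonpositive average with probability at least $1/2$, and then $\Reg\ge1$. On the other hand $\Ups\le\log(1+VT)$, so $Q_T\to0$ when $V\to\infty$ and $T=o(V/\log^2V)$. Here $T_0=V$, so the dependence of the threshold on $V$ is sharp up to logarithms.

\begin{remark}[Algorithmic Conventions]
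Like the original analysis, we apply \eqref{eq:ucb} in every round. The original pseudocode draws the first action at random. This is a tie-break in \eqref{eq:ucb} if $K(\tx,\tx)$ is constant. In general it adds at most $2B$ to \eqref{eq:main}, as one sees by replacing the first-round regrets by zero in the proof. The proof also allows any larger radii, such as a constant $\eta$, in which case the largest radius used replaces the parenthesis in \eqref{eq:main}.
\end{remark}

\section{Extensions}\label{sec:ext}
\textbf{\textit{Globally Adaptive Environments}}. If a decision set can depend on rewards that are still in transit, \eqref{eq:N} may fail. The natural assumption is then
\begin{equation}\label{eq:G}
\text{the pulls of all agents, listed round by round, are admissible.}\tag{G}
\end{equation}
This changes only the constants.

\begin{theorem}\label{thm:global}
Under \eqref{eq:G} in place of \eqref{eq:N}, Theorem~\ref{thm:main} holds after replacing $R$ by $2R$ and $\log(V/\delta)$ by $\log(2\gamma V/\delta)$ in both \eqref{eq:ucb} and \eqref{eq:main}.
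\end{theorem}

We may assume $\gamma\le V$, since no shortest path is longer. For $V\ge2$ we then have $2\gamma V/\delta\le(V/\delta)^3$, so Corollary~\ref{cor:main} holds with its constants multiplied by $2\sqrt3$. For $V=1$ the two assumptions coincide.

\section{Discussion and Related Work}
\textbf{\textit{Cooperative Multi-Agent Learning}}. The model, the algorithm, the clique decomposition and the rate \eqref{eq:rate} are due to \citet{dubey}. Their proof quotes a kernel concentration theorem, compares each clique with a round-robin agent through Schur complements, and quotes a determinant identity for that agent. The resulting per-clique variance bound does not hold as stated (Appendix~\ref{app:obs}), so our argument also repairs this step. \citet{he} pointed out that communication can break the filtration needed for concentration. They resolve this by applying concentration to subsequences of the data, an idea we use for Theorem~\ref{thm:global}.

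\textbf{\textit{Batched and Delayed Feedback}}. Additive penalties for batching and delay are well known \citep{han,chan,howson}; see \citet{takeno} for recent results on parallel Gaussian process bandits. The simplest earlier method we know that adapts to the present problem is determinant doubling \citep{wang,chan,yuan}. In its usual form it has three parts: the sequential elliptical potential lemma, a comparison of norms through a ratio of determinants \citep[Lemmas~11 and~12]{abbasi2011}, and a separate count of the epochs in which that ratio is large. \citet{howson} instead combine the potential lemma with a resolvent identity and a bound on its remainder.

In our proof, the two displays \eqref{eq:trace} and \eqref{eq:avg} replace all of these parts. The inequality in \eqref{eq:trace} is classical, and has been used for potentials with updates of higher rank, for example by \citet[Lemmas~23 and~24]{lee}. What we add is its application across two blocks, together with the averaging step \eqref{eq:avg} that removes the case analysis.

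\textbf{\textit{Kernel Confidence Bounds}}. Lemma~\ref{lem:noise} and its supermartingale come from the method of mixtures \citep{pena,abbasi2011}. Earlier proofs in an RKHS mix over an infinite-dimensional Gaussian \citep{abbasi2012,chowdhury} or pass to a limit of finite-dimensional projections \citep{whitehouse}. We avoid both by mixing one observation at a time. This sequential view of mixtures is not ours; see \citet{flynn} and \citet{kirschner}, and \citet{chen} for a related derivation through online regression.

\section{Conclusion}
The regret bound for \textsc{Coop-KernelUCB} follows from one supermartingale and one determinant inequality. The proof depends on the agents of a clique sharing all their sufficiently old observations, so that a single log-determinant telescopes for each clique. It does not address the conjecture of \citet{dubey} that an agent who uses every message can replace the clique cover number by the independence number.

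\appendix
\section{Regret Bound for \textsc{Coop-KernelUCB}}\label{app:main}
We use Ville's inequality \citep{ville}: a nonnegative supermartingale with $Z_0=1$ satisfies $\mathbb P(\exists n: Z_n\ge1/\alpha)\le\alpha$.

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Rescale the noise so that $R=1$. Let $Z_n=\exp\big(\frac12\norm{\bm\xi_S}_S^2-\frac12L_S\big)$, where $S$ consists of the first $n$ pulls. By Ville's inequality, it suffices to show that $(Z_n)$ is a supermartingale.

Let the next pull have feature $\bm\phi$ and noise $\varepsilon$. The numbers $w=\norm{\bm\phi}_S^2$ and $h=\bm\phi^\top\bm A_S^{-1}\bm\xi_S$ are $\mathcal F_n$-measurable. Adding this pull multiplies $\det\bm A_S$ by $1+w$ and subtracts $\bm A_S^{-1}\bm\phi\bm\phi^\top\bm A_S^{-1}/(1+w)$ from $\bm A_S^{-1}$. It therefore changes $\norm{\bm\xi_S}_S^2$ by
\begin{equation*}
2h\varepsilon+w\varepsilon^2-\frac{(h+w\varepsilon)^2}{1+w}=\varepsilon^2-\frac{(\varepsilon-h)^2}{1+w}.
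\end{equation*}
Thus $Z_{n+1}/Z_n$ is the ratio of the densities of $\mathcal N(h,1+w)$ and $\mathcal N(0,1)$ at $\varepsilon$. Since $\mathcal N(h,1+w)$ is the mixture of $\mathcal N(a,1)$ over $a\sim\mathcal N(h,w)$,
\begin{equation*}
\frac{Z_{n+1}}{Z_n}=\int e^{a\varepsilon-a^2/2}\;\mathcal N(h,w)(da).
\end{equation*}
By Tonelli's theorem and admissibility, this has conditional expectation at most $1$ given $\mathcal F_n$.
\end{proof}

The next lemma is deterministic, and contains the entire treatment of delay.

\begin{lemma}[Per-Clique Regret Bound]\label{lem:clique}
Let $\mathcal C\in\mathbf C$ and $\eta\ge0$. Suppose that $r_i\le2B$ and $r_i\le2\eta\norm{\bm\phi_i}_{S_i}$ for all $i\in\mathcal C\times[T]$. Then
\begin{equation*}
\sum_{i\in\mathcal C\times[T]}r_i\le\eta\sqrt{8|\mathcal C|T\,\Ups}+2B\gamma|\mathcal C|\,\Ups .
\end{equation*}
\end{lemma}
\begin{proof}
Cut $\mathcal C\times[T]$ into blocks $J_1,\dots,J_m$ of $\gamma$ consecutive rounds, the last possibly shorter. Let $P_k=J_1\cup\dots\cup J_k$, with $P_0=P_{-1}=\emptyset$, and let $\Delta_k=L_{P_k}-L_{P_{k-2}}\ge0$. These increments telescope: $\sum_k\Delta_k=L_{P_m}+L_{P_{m-1}}\le2\Ups$.

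Fix $k$ and write $P=P_{k-2}$. By \eqref{eq:delay}, $P\subseteq S_i$ for every $i\in J_k$. The operator $\bm M=\sum_{i\in P_k\setminus P}\bm A_P^{-1/2}\bm\phi_i\bm\phi_i^\top\bm A_P^{-1/2}$ has nonnegative eigenvalues, and $\bm I+\bm M=\bm A_P^{-1/2}\bm A_{P_k}\bm A_P^{-1/2}$. Hence
\begin{equation}\label{eq:trace}
\sum_{i\in J_k}\norm{\bm\phi_i}_{S_i}^2\le\sum_{i\in J_k}\norm{\bm\phi_i}_P^2\le\tr\bm M\le\det(\bm I+\bm M)-1=e^{\Delta_k}-1 .
\end{equation}
By Cauchy--Schwarz, the regret of the block is at most $2\eta\sqrt{|J_k|(e^{\Delta_k}-1)}$. It is also at most $2B|J_k|$. Average these two bounds with weights $e^{-\Delta_k/2}$ and $1-e^{-\Delta_k/2}$, and use $1-e^{-x}\le x$:
\begin{equation}\label{eq:avg}
\sum_{i\in J_k}r_i\le2\eta\sqrt{|J_k|(1-e^{-\Delta_k})}+2B|J_k|(1-e^{-\Delta_k/2})\le2\eta\sqrt{|J_k|\Delta_k}+B|J_k|\Delta_k .
\end{equation}
Now sum over $k$. For the first term use Cauchy--Schwarz and $\sum_k|J_k|=|\mathcal C|T$. For the second use $|J_k|\le\gamma|\mathcal C|$.
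\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:noise} to the list of each agent with $\alpha=\delta/V$. With probability at least $1-\delta$,
\begin{equation}\label{eq:event}
\norm{\bm\xi_{S_i}}_{S_i}+\sqrt\lambda B\le\eta_i\qquad\text{for every pull }i.
\end{equation}
Work on this event. Since $\norm{\bm\theta}_{S_i}\le\sqrt\lambda B$, \eqref{eq:primal} and Cauchy--Schwarz give $|\widehat F_{S_i}(\tx)-F(\tx)|\le\eta_i\norm{\bm\phi(\tx)}_{S_i}$ for all $\tx$. So the index \eqref{eq:ucb} lies between $F(\tx)$ and $F(\tx)+2\eta_i\norm{\bm\phi(\tx)}_{S_i}$. As $\tx_i$ maximizes the index, $r_i\le2\eta_i\norm{\bm\phi_i}_{S_i}$.

Up to round $T$ we have $L_{S_i}\le\Ups$ by \eqref{eq:delay}, so Lemma~\ref{lem:clique} applies with $\eta$ equal to the parenthesis in \eqref{eq:main}. Sum it over the cliques, use $\sum_{\mathcal C}\sqrt{|\mathcal C|}\le\sqrt{\bar\chi V}$, and divide by $V$:
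\begin{equation*}
\Reg\le\eta\sqrt{8\bar\chi T\,\Ups/V}+2B\gamma\Ups .
\end{equation*}
Together with $\Reg\le2BT$, this gives \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Since $\lambda\ge1$ and $\sqrt{a+b}\le\sqrt a+\sqrt b$, the first term of \eqref{eq:main} is at most $\sqrt{8\lambda}\,Q_T$. If $T\ge T_0$, then $B\gamma\le R\sqrt{\bar\chi T/V}$, so the second term is at most $2Q_T$. For every $T$, the second term is at most $2B(\gamma T\Ups)^{1/2}\le2\sqrt{\gamma V/\bar\chi}\,Q_T$.
\end{proof}

\section{Proof of Theorem~\ref{thm:global}}
Only \eqref{eq:event}, with the new radius, needs a new proof. Note that a deterministic sublist of an admissible list, at positions $n_1<n_2<\cdots$, is admissible for the filtration $(\mathcal F_{n_{k+1}-1})_{k\ge0}$.

Fix an agent $v\in\mathcal C$ and a residue modulo $\gamma$, and call the rounds with this residue \textit{checkpoints}. Call a pull $(u,s)$ with $u\in\mathcal C$ \textit{early} if it belongs to $S_{v,c}$, where $c$ is the first checkpoint strictly after $s$. Call it \textit{late} otherwise. In order of play, the early pulls and the late pulls form two admissible lists. Over all agents and residues there are $2\gamma V$ lists, and we apply Lemma~\ref{lem:noise} to each with $\alpha=\delta/(2\gamma V)$.

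If $t$ is a checkpoint, then it is the first checkpoint after each $s$ with $t-\gamma\le s<t$. So by \eqref{eq:delay}, $S=S_{v,t}$ is the disjoint union of the set $E$ of early pulls with $s<t$ and the set $E'$ of late pulls with $s<t-\gamma$. Both are initial segments of their lists, and therefore
\begin{equation*}
\norm{\bm\xi_S}_S\le\norm{\bm\xi_E}_E+\norm{\bm\xi_{E'}}_{E'}\le2R\sqrt{L_S+2\log(2\gamma V/\delta)}.
\end{equation*}
Every round is a checkpoint for some residue, so \eqref{eq:event} holds with probability at least $1-\delta$.\qed

\section{Additional Observations}\label{app:obs}
Neither observation below is used in the proofs above.

\subsection{Independent Noise}
Assumption \eqref{eq:N} holds if the noise variables are independent and $R$-sub-Gaussian, and the decision sets and tie-breaking randomness are independent of the noise. Indeed, let $u$ and $v$ share a clique. Messages follow shortest paths, so by the triangle inequality every pull in $S_{u,s}$ reaches $v$ no later than $(u,s)$ does. If simultaneous arrivals are listed in order of play, then $S_{u,s}$ precedes $(u,s)$ in the list of $v$. We may thus let $\mathcal F_n$ be generated by the decision sets, the tie-breaking randomness and the first $n$ noise variables of the list.

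\subsection{The Per-Clique Variance Bound}
For a complete graph and $\gamma=\lambda=B=1$, the per-clique variance lemma of \citet{dubey} asserts that $\sum_{i\in\mathcal V\times[T]}\sigma_{S_i}^2(\tx_i)\le V+\Ups$. Take the linear kernel and $T=2$, and let all agents play the standard basis vector $\bm e_t$ in round $t$. The left side is $2V$, while the right side is $V+2\log(1+V)$, which is smaller for $V\ge3$. The cost of simultaneous play can recur in each new direction, which is why the delay term of Lemma~\ref{lem:clique} carries a factor $\Ups$.

\end{document}
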